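# When Expertise Is the Wrong Kind of Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the liability model of Kuvalekar, Ramos, and Schneider, an agent who may be biased decides on a risky project. A court punishes a failure if the probability of bias reaches a standard of proof, $L/(1+L)$. We ask how this standard affects the value of information. We keep their two types and their payoffs, allow general signals, and let the designer cap the punishment separately for each realization of the verifiable signal. More spread-out unverifiable information never lowers welfare if and only if the standard is at most preponderance of the evidence, $L\le 1$. In general it multiplies the probability of a wrong decision by at most $\max\{1,(1+L)/2\}$. We also find the corresponding factor for verifiable information. Both factors are the best possible bounds that depend only on $L$, and they coincide once the standard exceeds about 64 percent.

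## 1 Introduction

A surgeon whose operation fails may face a civil suit. An official whose procurement decision fails may face a criminal charge. Both relied on judgment that no court can inspect, but their courts require very different degrees of certainty before they punish. Does that difference determine whether better judgment leads to better decisions?

Kuvalekar, Ramos, and Schneider (2023), henceforth KRS, provide a model in which to ask. An agent, either unbiased or biased toward action, sees one verifiable and one unverifiable signal about a project. If he acts and fails, a court sees the verifiable signal and punishes him when it is sufficiently sure that he is biased. A designer sets the maximum punishment in advance. KRS find that better verifiable information can lower welfare, whereas better unverifiable information raises it. The standard of proof plays no part in this contrast.

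We show that, beyond binary signals, the contrast depends on the standard. Our setting has KRS's two types and payoffs, and a maximum punishment that may depend on the verifiable signal. If the standard is at most one half, more spread-out unverifiable information never lowers welfare. Under any stricter standard it can, and three signal values suffice (Proposition 1).

The reason is a *cover effect*. A court punishes only if enough of those who fail are biased. When better information encourages unbiased agents to act, some of them fail, and their failures shield biased agents. If the court is just willing to convict, each additional unbiased failure brings $L$ additional biased failures. The unbiased agent ignores this cost, but he does take the punishment into account, and any punishment that deters is at least the biased agent's private gain. When $L\le1$, that is enough to make him internalize the cover he provides. When $L>1$, it need not be.

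We also measure the possible damage. Spreading out unverifiable information multiplies the probability of a wrong decision by at most $\max\{1,(1+L)/2\}$. For verifiable information we obtain a second closed-form factor (Proposition 2). Neither can be lowered without restricting the share of biased agents or the signals. Under preponderance of the evidence, the factors are $1$ and $3/2$. Under a 90 percent standard, both equal $5$.

Section 4 examines the assumptions. The threshold $L=1$ reflects that, in KRS, the biased agent's gain equals the harm from a failure. In general the threshold is the ratio of the two. With bounded likelihood ratios, the threshold is the same under objective mens rea. If one cap must serve all realizations of the verifiable signal, no standard rules out harm.

### 1.1 Related Literature

**Verifiable and Unverifiable Information.** The model and the spreading order are due to KRS. They prove that unverifiable information helps in two settings: symmetric binary signals with a strategic court (their Proposition 2), and general signals when the designer picks the punishment directly (their Proposition 6). We treat general signals with a strategic court. The closest antecedent of the cover effect is their Proposition 4. There, under objective mens rea, removing the chilling effect weakens deterrence and may lower welfare. We show that this also happens under their baseline doctrine, and we identify the standards at which it can.

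**Standards of Proof.** Kaplow (2011) derives the burden of proof that best trades off deterrence against chilling. Demougin and Fluet (2008) show that preponderance of the evidence, together with exclusionary rules, is consistent with efficient incentives for care. These papers ask which standard is best. We ask under which standards information is valuable.

**Enforcement without Commitment.** It is familiar from inspection games that some wrongdoing must persist for enforcement to be credible (Tsebelis, 1989). Pei and Strulovici (2020) relate the frequency of offenses to a Bayesian judge's standard of proof. Our Lemma 1 is an instance of this logic.

**Harmful Information.** Prat (2005) shows that information about an agent's action can hurt a principal. Xu (2024) shows that a better binary private signal can hurt a principal who must delegate, but not one who delegates optimally. Our losses arise even though the designer re-optimizes. Our proofs use two standard devices: Lagrangian relaxation and averaging over a randomly chosen policy.

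## 2 Model

The players are a designer ("she"), an agent ("he"), and a court ("it").

**Project Quality and Information.** The project is good ($\theta=1$) with probability $\beta$ and bad ($\theta=-1$) otherwise. The verifiable signal $X$ takes finitely many values. The unverifiable signal $Y$ is arbitrary, and the two need not be conditionally independent. The agent's belief and odds are
$$\mu=\mathbb P(\theta=1\mid X,Y),\qquad z=\frac{\mu}{1-\mu}\in[0,\infty].$$
We write $G_x$ for the distribution of $\mu$ given $X=x$.

**Designer.** The designer moves first and sets a cap $\overline F(x)\ge0$ for each $x$.

**Agent.** The agent is unbiased with probability $\gamma$ and biased with probability $\delta=1-\gamma$, independently of $(\theta,X,Y)$. He learns his type and both signals, and chooses $a\in\{0,1\}$. Before punishment, an unbiased agent receives $a\theta$ and a biased agent receives $a$.

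**Court.** If the agent acts and the project is bad, the court sees $x$ and imposes $F\in[0,\overline F(x)]$. It gains $F$ if the agent is biased and loses $LF$ otherwise, where $L>0$. Like KRS, we assume that it would acquit on the prior:
$$\overline\gamma:=\frac1{1+L}<\gamma<1.$$

**Welfare.** Welfare is $W=\mathbb E[a\theta]$. A *mistake* is a bad project undertaken or a good project forgone, so mistakes have probability $M=\beta-W$. Following KRS, we consider designer-optimal perfect Bayesian equilibria. Let $M^*(X,Y)$ be the infimum of $M$ over caps and equilibria.

**On the Caps.** KRS let the designer condition on $x$ in their Appendices C and D. Their main text has a single cap. In the case studied there the two formulations agree, because after $x=1$ it is an efficient equilibrium, under any cap, for everyone to act and the court to acquit. Section 4.3 returns to the single cap.

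## 3 Analysis

The game separates across realizations of $X$. We therefore fix $x$, write $G$ for $G_x$, and let $M^*(G)$ be the corresponding value. Then $M^*(X,Y)=\mathbb E[M^*(G_X)]$.

### 3.1 Court's Best Response

Let $a^u(\mu)$ and $a^b(\mu)$ be the probabilities with which the two types act at belief $\mu$. The court's expected gain per unit of punishment is
$$\Delta_G(a)=\mathbb E_G\big[(1-\mu)(\delta a^b-\gamma La^u)\big].$$
It imposes the cap if $\Delta_G(a)>0$ and acquits if $\Delta_G(a)<0$. Its standard of proof is thus $L/(1+L)$, and $L=1$ is preponderance of the evidence.

### 3.2 Agent's Best Response

Facing an expected punishment $F$, the agent acts above a cutoff and abstains below it. The cutoffs are
$$z=F+1\quad\text{(unbiased)},\qquad z=F-1\quad\text{(biased)}.$$
An *outcome* $(F,a)$ is a punishment together with two rules that obey these cutoffs, with any mixing at the cutoffs themselves. We call $F=0$ the *free pass*.

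### 3.3 Designer's Best Response

**Lemma 1.** *An outcome arises in equilibrium under some cap if and only if $F=0$ or $\Delta_G(a)\ge0$.*

The condition is necessary because a court with $\Delta_G(a)<0$ acquits. For sufficiency, set $\overline F=F$. If failures have probability zero, let the court attribute them to the biased type.

We call these outcomes *sustainable*. The designer minimizes the probability of a mistake, $M_G(a)$, over them.

**Basic Tradeoff.** The condition $\Delta_G(a)\ge0$ can be written as
$$\mathbb P(\text{failure})\ \ge\ (1+L)\,\mathbb P(\text{failure and unbiased}).\tag{1}$$
A designer who wants any deterrence must tolerate $L$ biased failures for each unbiased one.

### 3.4 Unverifiable Information

Let $G$ and $G'$ have the same mean. As in KRS, $G'$ is *more spread out* than $G$ if $G'(\mu)\ge G(\mu)$ for $\mu\le1/2$ and $G'(\mu)\le G(\mu)$ for $\mu>1/2$. Our positive result holds for a wider class of changes.

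**Definition 1.** $G'$ is *sharper* than $G$ if they have the same mean and
$$\mathbb E_{G'}[(2\mu-1)a(\mu)]\ge\mathbb E_G[(2\mu-1)a(\mu)]$$
for every nondecreasing $a:[0,1]\to[0,1]$. Given $X$, a signal $Y'$ is sharper (more spread out) than $Y$ if $G'_x$ is sharper (more spread out) than $G_x$ for every $x$.

Sharper information weakly improves each type's decisions at every fixed punishment. Any harm must therefore come from the court's incentives.

**Lemma 2.** *(a) More spread-out information is sharper. (b) Let $Y$ consist of one or two draws of a symmetric binary signal, independent of each other and of $X$ given $\theta$. If $1/2$ lies between the lowest and highest beliefs under $G_x$, then raising the precision of the draws makes $G_x$ sharper.*

**Proposition 1.**

1. *If $Y'$ is sharper than $Y$, then*
$$M^*(X,Y')\le\max\Big\{1,\frac{1+L}2\Big\}\,M^*(X,Y).$$
*In particular, welfare does not fall if $L\le1$.*
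2. *For every $L>1$ and every $\gamma\in(\overline\gamma,1)$, there is an environment with uninformative $X$ in which making a three-valued $Y$ more spread out strictly lowers welfare.*
3. *For $L>1$, the supremum of $M^*(X,Y')/M^*(X,Y)$ over these environments and over $\gamma$ is $(1+L)/2$.*

To see why the threshold is $L=1$, suppose that (1) binds at a punishment $F\in[1,2]$. The biased agent's marginal project yields $F-1$ successes per failure, so each of his marginal failures has net social cost $2-F$. An unbiased failure therefore carries an external cost $L(2-F)$, while the unbiased agent pays $F$.

If $L\le1$, he pays at least the external cost, and whatever he chooses to undertake is worth undertaking. If $L>1$ and $F=1$, he acts at odds of $2$, although society breaks even only at odds of $1+L$. The factor in Proposition 1 is the ratio of these two numbers.

With a binary signal, the designer can respond by raising the punishment until the unbiased agent holds back. A third, very favorable signal value takes this option away, because restoring the court's willingness to convict would then require chilling the best projects too.

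**Example.** A second draw of KRS's signal is enough. Let $X$ be uninformative, $\beta=81/121$, $\gamma=0.7$, and $L=9$. Give the agent two draws of precision $p$. At $p=0.9$, the probability of a mistake is below 11.5 percent. For $p$ slightly above $0.9$, it exceeds 14.3 percent. Appendix A.3 verifies both numbers.

### 3.5 Verifiable Information

Say that $(X',Y')$ *improves on* $(X,Y)$ if the four signals can be defined jointly so that

- $X$ is independent of $(\theta,Y')$ given $X'$, and
- $(X,Y)$ is independent of $\theta$ given $(X',Y')$.

This covers Blackwell (1953) improvements of either of two conditionally independent signals. It also covers making part of $Y$ verifiable. Define
$$C(L)=1+\max_{0\le t<1}\frac{1-\overline\gamma}{\frac{t}{1-t}+\frac{L}{1+t}}
=\begin{cases}1+\dfrac1{1+L}&\text{if }L\le1,\\[2ex]1+\dfrac{2L}{(1+L)(L-1+2\sqrt L)}&\text{if }L\ge1.\end{cases}\tag{2}$$
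The maximizer is $t=0$ in the first case and $t=(\sqrt L-1)/(\sqrt L+1)$ in the second.

**Proposition 2.** *Let $K(L)=\max\{C(L),(1+L)/2\}$. If $(X',Y')$ improves on $(X,Y)$, then*
$$M^*(X',Y')\le K(L)\,M^*(X,Y).$$
*No smaller constant works for all $\gamma\in(\overline\gamma,1)$. This remains so if $Y'=Y$ is conditionally independent of the verifiable signal, $X$ and $X'$ are binary, and the public belief $\mathbb P(\theta=1\mid X')$ is more spread out than $\mathbb P(\theta=1\mid X)$.*

The two terms correspond to two mechanisms. $C(L)$ comes from the chilling effect of KRS and is approached as $\gamma\downarrow\overline\gamma$. The term $(1+L)/2$ comes from the cover effect and is approached as $\gamma\uparrow1$. The proposition shows that no combination of mechanisms does more damage than the worse of these two.

For $L\ge1$, the terms are equal when $(L-1/L)(L-1+2\sqrt L)=4$. The left side is increasing, so there is one solution, $L^*\approx1.75$. From $L^*$ onward, the two kinds of information have the same worst case.

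| Standard of proof | $L$ | More spread-out $Y$ | More spread-out $X$ |
|---|---|---|---|
| 50% | 1 | 1 | 1.5 |
| 60% | 1.5 | 1.25 | 1.41 |
| 75% | 3 | 2 | 2 |
| 90% | 9 | 5 | 5 |

*Table 1: Worst-case factor by which the probability of a mistake is multiplied.*

These are relative bounds. The environments that approach them may have small absolute error rates.

## 4 Extensions

### 4.1 Other Stakes

Suppose that the biased agent gains $g>0$ from acting, while a failure still costs society $1$.

**Proposition 3.** *Proposition 1 holds with the threshold $L=1$ replaced by $L=g$, and the factor $(1+L)/2$ replaced by $(1+L)/(1+g)$.*

Small private gains make the cover effect more dangerous. They are deterred by punishments too small to restrain the unbiased agent.

### 4.2 Objective Mens Rea

Under objective mens rea, the court wishes to punish agents who acted against their information. It gains $F$ if the agent acted at $\mu<1/2$ and loses $LF$ otherwise.

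**Proposition 4.** *Under objective mens rea, with beliefs bounded away from $1$ before and after the change, Proposition 1 holds with "more spread out" in place of "sharper."*

### 4.3 A Single Cap

**Proposition 5.** *If one cap must apply to all $x$, then for every $L>0$ and every $\gamma\in(\overline\gamma,1)$, more spread-out unverifiable information strictly lowers welfare in some environment.*

The additional channel is as follows. Better information makes unbiased agents fail less often, so a court that used to acquit may start to convict. With one cap, the designer cannot prevent this without giving up deterrence at other realizations.

## 5 Applications

For the surgeon, who faces a civil standard, the model is reassuring. If a biased surgeon's gain is at least the harm from a failure, and damages can be capped according to the verifiable record, training that sharpens private judgment cannot increase mistakes.

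For the official, who faces a criminal standard, there is no such guarantee. At a 90 percent standard it would require a bribe of at least nine times the harm. With smaller bribes, training may lead honest officials to approve moderately promising contracts, whose failures then shield corrupt colleagues.

## 6 Conclusion

In the two-type model with caps tailored to the evidence, the standard of proof determines whether sharper expertise is guaranteed not to harm. This is not a complete argument for a low standard, since welfare here omits the cost of wrongful punishment. Our proofs also use the two-type structure, and we make no claim about richer populations.

## A Main Results: Proofs

### A.1 Notation and Preliminaries

In A.1–A.3 the biased agent gains $g$, so his cutoff is $F/g-1$. This proves Propositions 1 and 3 together. Everywhere else $g=1$.

Write $\mathbb E$ and $\mathbb E'$ for expectations under $G$ and $G'$. Put $\kappa=\gamma(1+L)$, so that $\kappa-1=\gamma L-\delta>0$. Let $a_F^+$ and $a_F^-$ be the responses to $F$ in which indifferent agents act and abstain, respectively. Pointwise,
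$$a_f^\pm\to a_F^+\ \text{ as }f\uparrow F,\qquad a_f^\pm\to a_F^-\ \text{ as }f\downarrow F.\tag{3}$$
By dominated convergence, $\Delta$ has the corresponding limits.

For $c\ge0$, define
$$v_c=\mu-c(1-\mu),\qquad k_c(a)=\mu-v_c\,a,\qquad m_c=\mu-v_c^+=\min\{\mu,c(1-\mu)\}.$$
Thus $k_c(a)$ is the expected loss when a forgone good project costs $1$ and a failure costs $c$. It satisfies $k_c(a)\ge m_c$. For $\lambda\in[0,1]$,
$$M_G(a)-\lambda\Delta_G(a)=\delta\,\mathbb E[k_{1-\lambda}(a^b)]+\gamma\,\mathbb E[k_{1+\lambda L}(a^u)].\tag{4}$$
The free pass yields $M^0(G)=\mathbb E[\delta(1-\mu)+\gamma m_1]$. It is at least as good as any outcome in which the biased type always acts.

**Proof of Lemma 2.** (a) Couple $\mu\sim G$ and $\mu'\sim G'$ by their quantiles. Then
$$\mu'\le\mu\ \text{ if }\mu\le\tfrac12,\qquad\mu'\ge\mu\ \text{ if }\mu>\tfrac12.\tag{5}$$
The function $(2\mu-1)(a(\mu)-a(1/2))$ is nonincreasing on $[0,1/2]$ and nondecreasing on $[1/2,1]$, so its expectation weakly rises. The claim follows because the means are equal.

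(b) It suffices to let $a$ be the indicator of an upper interval. At the old precision, $a$ acts when at least $j$ draws are positive, for some $j$. The payoff of this counting rule is nondecreasing in precision. At the new precision the lowest belief is lower, the highest is higher, and the middle one, if any, is unchanged. So $a$ differs from the counting rule only by dropping the lowest signal or adding the highest. Either change weakly raises the payoff. ∎

**Lemma 3.** *Let $G'$ be sharper than $G$. Then (a) $\mathbb E'[v_c^+a]\ge\mathbb E[v_c^+a]$ for $c\ge1$ and nondecreasing $a:[0,1]\to[0,1]$, and (b) $\mathbb E'[m_c]\le\mathbb E[m_c]$ for $c\ge0$.*

*Proof.* For $c\ge1$ we have $v_c^+=(2\mu-1)\phi$, where $\phi=(z-c)/(z-1)$ for $z>c$ and $\phi=0$ otherwise. The function $\phi a$ is nondecreasing with values in $[0,1]$. This gives (a), and also (b) for $c\ge1$.

For $c<1$, let $\psi=(c-z)/(1-z)$ for $z<c$ and $\psi=0$ otherwise. Then
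$$v_c^+=v_c-(2\mu-1)+(2\mu-1)(1-\psi).$$
The first two terms are affine in $\mu$, and $1-\psi$ is nondecreasing with values in $[0,1]$. ∎

### A.2 Proof of Proposition 1, Part 1

Let $Q=\max\{1,(1+L)/(1+g)\}$. Fix an outcome $(F,a)$ sustainable under $G$. It suffices to show that $M^*(G')\le Q\,M_G(a)$.

**Step 1: Easy cases.** If $F<g$, the biased type always acts, and $M^0(G')\le M^0(G)\le M_G(a)$. If $\Delta_{G'}(a)\ge0$, the outcome remains sustainable, and $M_{G'}(a)\le M_G(a)$ by Definition 1. So assume that $F\ge g$ and $\Delta_{G'}(a)<0\le\Delta_G(a)$.

**Step 2: Lowering the punishment.** We construct an outcome $(F',a')$ with $F'\in[g,F]$ and
$$a'\ge a,\qquad\Delta_{G'}(a')\le0,\qquad M^*(G')\le M_{G'}(a').\tag{6}$$
Consider the set of $f\in[g,F]$ with $\Delta_{G'}(a_f^+)\ge0$.

If this set is empty, take $F'=g$ and $a'=a_g^+$. The biased type always acts under $a'$, so the free pass gives the last inequality in (6).

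Otherwise, by (3), the set has a largest element $F'$. If $F'<F$, then (3) gives $\Delta_{G'}(a_{F'}^-)\le0$, so some mixture $a'$ of $a_{F'}^+$ and $a_{F'}^-$ has $\Delta_{G'}(a')=0$. If $F'=F$, some mixture of $a_F^+$ and $a$ does. In both cases $(F',a')$ is sustainable under $G'$, and (6) holds.

**Step 3: Choosing the multiplier.** Set $\lambda=(2-F'/g)^+$, $c_b=1-\lambda$, and $c_u=1+\lambda L$. By (4), (6), and $\Delta_G(a)\ge0$,
$$M^*(G')\le\delta\,\mathbb E'[k_{c_b}(a'^b)]+\gamma\,\mathbb E'[k_{c_u}(a'^u)],$$
$$M_G(a)\ge\delta\,\mathbb E[k_{c_b}(a^b)]+\gamma\,\mathbb E[k_{c_u}(a^u)].$$
We compare these type by type. Let $c$ be the type's cost parameter and $T$ its cutoff under $F'$. For the biased type, $c=\min\{T,1\}$. For the unbiased type, $1\le c\le1+L$ and $T\ge1+g$. Hence one of three cases applies.

- *$1\le c\le T$.* Here $a'$ vanishes where $v_c<0$. Lemma 3(a) gives $\mathbb E'[k_c(a')]\le\mathbb E[k_c(a')]$, and $a'\ge a$ gives $\mathbb E[k_c(a')]\le\mathbb E[k_c(a)]$.
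- *$c=T$.* Here $k_c(a')=m_c$, and Lemma 3(b) gives $\mathbb E'[m_c]\le\mathbb E[m_c]\le\mathbb E[k_c(a)]$.
- *$c>T$, for the unbiased type.* For $z<T$ we have $k_c(a')=m_c$. For $z\ge T$ we have $k_c(a')\le c(1-\mu)$ and $m_c\ge T(1-\mu)$. So $k_c(a')\le(c/T)m_c\le Q\,m_c$, and Lemma 3(b) gives $\mathbb E'[k_c(a')]\le Q\,\mathbb E[k_c(a)]$.

Adding the two types completes the proof. ∎

### A.3 Proof of Proposition 1, Parts 2 and 3

We describe a finite distribution by a list of pairs $(z_i,n_i)$. Signal $i$ occurs together with a bad project with mass $n_i$, and together with a good project with mass $z_in_i$. Dividing by the total mass gives a prior and a signal. Mistakes are measured in the same units as the masses.

Let $\tau(z)=1+g(1+z)$. This is the unbiased cutoff when the biased cutoff is $z$.

**Lemma 4.** *Consider three signals with $z_0<1<z_1<z_2$ and $z_2>\tau(z_1)$, and suppose that $\delta(n_1+n_2)<\gamma Ln_2\le\delta(n_0+n_1+n_2)$.*

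*(a) If $z_1\le\tau(z_0)$, then $M^*\le\kappa n_2+\gamma z_1n_1+z_0n_0$.*

*(b) If $z_1>\tau(z_0)$, then $M^*\ge\min\{\delta n_0+n_1+n_2,\ \kappa(n_1+n_2),\ (\gamma-\delta/L)z_2n_2\}$.*

*Proof.* (a) Take $F=g(1+z_0)$. Let the unbiased type act only at $z_2$. The biased type acts at $z_1$ and $z_2$ and is indifferent at $z_0$, where he can mix so that $\Delta=0$. Failures then have mass $\kappa n_2$. Forgone good projects have mass at most $\gamma z_1n_1+z_0n_0$.

(b) If $F=0$, failures alone give the first bound. If $0<F\le g(1+z_0)$, the unbiased type acts at $z_1$ and $z_2$, and (1) gives the second.

If $F>g(1+z_0)$, the biased type abstains at $z_0$. Then $\Delta\ge0$ requires $\gamma Ln_2\,a^u(z_2)\le\delta(n_1+n_2)$, so $a^u(z_2)<1$. Hence $F\ge z_2-1>g(1+z_1)$, and the biased type abstains at $z_1$ too. Now $\Delta\ge0$ requires $\gamma L\,a^u(z_2)\le\delta$. The good projects that the unbiased type forgoes at $z_2$ give the third bound. ∎

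Fix $h>\delta/(\kappa-1)$, large $A$ and $N$, and small $\epsilon>0$. Let
$$G:\ \Big(\frac{\epsilon}{A-\epsilon},A-\epsilon\Big),\ (1+g,1),\ (N,h),$$
$$G':\ (0,A),\ \Big(\frac{1+g+\epsilon}{1-\epsilon},1-\epsilon\Big),\ (N,h).\tag{7}$$
The prior and the probability of each signal are unchanged. The low belief falls and the middle belief rises, so $G'$ is more spread out. By Lemma 4,
$$M^*(G)\le\kappa h+\gamma(1+g)+\epsilon,\qquad M^*(G')\ge\kappa(1-\epsilon+h).$$
As $\epsilon\to0$, the ratio of these bounds tends to
$$\frac{(1+L)(1+h)}{1+g+(1+L)h}.$$
This exceeds $1$ whenever $L>g$, which proves part 2. As $\gamma\to1$ we may let $h\to0$, and the ratio tends to $(1+L)/(1+g)$. Together with part 1, this proves part 3. ∎

**The Example.** At $p=0.9$, the list is $(0.025,81)$, $(2.025,18)$, $(164.025,1)$, with total mass $302.5$. The condition on masses reads $5.7<6.3\le30$, and $z_1=\tau(z_0)$. Lemma 4(a) gives a mistake probability of at most $34.54/302.5<0.115$. For slightly larger $p$, $z_0$ is lower and $z_1$ is unchanged, so Lemma 4(b) applies. Its bound tends to $43.3/302.5>0.143$ as $p\downarrow0.9$.

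### A.4 Proof of Proposition 2: The Bound

We approximate $M^*$ by a benchmark that information can only lower. Write $K=K(L)$ and set
$$\rho=K-1,\qquad\nu=\min\{1,\rho/\delta\},\qquad\lambda=\nu/K,$$
$$B(G)=\min\big\{M^0(G),\ \mathbb E[\delta m_{1-\lambda}+\gamma m_{1+\lambda L}]\big\}.$$

**Lemma 5.** *For every $G$, $B(G)\le M^*(G)\le K\,B(G)$.*

The bound follows from this lemma. Both terms in $B$ are expectations of concave functions $\phi$ of the belief. If $(X',Y')$ improves on $(X,Y)$, then $\mu=\mathbb E[\mu'\mid X,Y]$, and so
$$\sum_{x'}\mathbb P(x'\mid x)\,\mathbb E_{G'_{x'}}[\phi]=\mathbb E[\phi(\mu')\mid X=x]\le\mathbb E_{G_x}[\phi].$$
An average of minima is at most the minimum of the averages. Hence $\mathbb E[B(G'_{X'})]\le\mathbb E[B(G_X)]$, and Lemma 5 gives $M^*(X',Y')\le K\,M^*(X,Y)$.

**Proof of Lemma 5.** The first inequality follows from Lemma 1 and (4). For the second, note that $M^*\le M^0$. Let $n$ be the measure on odds defined by $\int f\,dn=\mathbb E[(1-\mu)f(z)\mathbf 1_{\mu<1}]$. The belief $\mu=1$ produces no mistakes and can be ignored. It remains to show that $M^*(G)\le\int U\,dn$, where
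$$U(z)=K\big[\delta\min\{z,1-\lambda\}+\gamma\min\{z,1+\lambda L\}\big].$$
Put $R=(\rho+\nu(\kappa-1))/\gamma$. Then $R\ge\nu L$, because $\nu\delta\le\rho$, and
$$U(z)=\min\{Kz,\ K(\gamma z+\delta)-\nu\delta,\ 1+\gamma R\}.\tag{8}$$

**Claim 1.** *(i) $R\ge1$. (ii) $\delta(1-t)\big(1-\frac R{1+t}\big)\le\rho t$ for $t\in[0,1)$. (iii) $\kappa\le1+\gamma R$. (iv) $\nu\le\rho+R/2$.*

*Proof.* The definition of $K$ gives $\rho\ge1/(1+L)$ and $L\le1+2\rho$. Together these imply $\rho\ge1/3$.

Suppose that $\nu=1$, so $\delta\le\rho$. Then $\gamma R=\rho+\gamma L-\delta\ge\overline\gamma(1+L)-\delta=\gamma$, which is (i). Hence $1-R/(1+t)\le t$, which gives (ii). Also $1+\gamma R=\kappa+\rho$, which gives (iii).

Suppose that $\nu=\rho/\delta<1$, so $R=\rho L/\delta$. By (2),
$$\rho\Big(\frac t{1-t}+\frac L{1+t}\Big)\ge1-\overline\gamma>\delta.$$
This rearranges to (ii), and at $t=0$ it gives (i). Part (iii) is equivalent to $\gamma L(\delta-\rho)\le\delta^2$. That holds because $\gamma L\le(1-\rho)(1+2\rho)\le4\rho$ for $\rho\ge1/3$, and $4\rho(\delta-\rho)\le\delta^2$.

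For (iv), if $L\le1$ then $\rho\ge1/2$ and $R\ge1$. If $L\ge1$, then $\rho+R/2\ge\nu\big(\frac1{1+L}+\frac L2\big)\ge\nu$. ∎

Draw $s\in[0,1]$ with $\mathbb P(s\ge t)=\min\{1,R/(1+t)\}$ for $t\in[0,1]$. Consider the outcome $a^-_{1+s}$, ignoring sustainability for now. Its mistake probability is $\int w_s\,dn$, where $w_s(z)$ charges each type, weighted by its share, $1$ for acting and $z$ for abstaining. The average of $w_s$ over $s$ is
$$\overline w(z)=\begin{cases}z+\delta(1-z)\,\mathbb P(s<z)&\text{if }z<1,\\ \gamma z+\delta&\text{if }1\le z\le2,\\ 1+\gamma(z-1)\,\mathbb P(s\ge z-2)&\text{if }z>2.\end{cases}$$

**Claim 2.** *$\overline w\le U$ everywhere, and $\kappa\le U(z)$ for $z\ge2$.*

*Proof.* We check the three terms of (8).

Let $z<1$. The first term bounds $\overline w$ by Claim 1(ii), and the third does because $\overline w\le1$. Since $\overline w(z)=\gamma z+\delta-\delta(1-z)\mathbb P(s\ge z)$, the second does if
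$$\nu\delta\le\rho(\gamma z+\delta)+\delta(1-z)\min\{1,R/2\}.$$
This inequality is affine in $z$. It holds at $z=1$ because $\nu\delta\le\rho$, and at $z=0$ by Claim 1(iv) and $\nu\le1$.

Let $z\ge1$. Then $\overline w\le\gamma z+\delta$. This is at most the first term, and at most the second because $\nu\delta\le\rho$. The third term bounds $\overline w$ by Claim 1(i) if $z\le2$, and by the distribution of $s$ if $z>2$.

For $z\ge2$, the first two terms are at least $2K\gamma\ge\kappa$. The third is at least $\kappa$ by Claim 1(iii). ∎

We now restore sustainability. If $\Delta_G(a^-_{1+s})>0$ for all $s\in[0,1]$, then $M^*(G)\le\int\overline w\,dn$ and we are done. Otherwise, by (3), there is a smallest $\sigma\in[0,1]$ with $\Delta_G(a^-_{1+\sigma})\le0$.

If $\Delta_G(a^+_{1+\sigma})\ge0$, let $a_*$ be a mixture of $a^+_{1+\sigma}$ and $a^-_{1+\sigma}$ with $\Delta_G(a_*)=0$. If not, then (3) forces $\sigma=0$. We then let $a_*=a_1^+$, which the free pass weakly improves on. In both cases (4) gives
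$$M^*(G)\le M_G(a_*)-\Delta_G(a_*)=\int w_*\,dn,$$
where
$$w_*=\delta z(1-a_*^b)+\gamma z(1-a_*^u)+\kappa a_*^u.$$
The outcomes with $s<\sigma$ are sustainable, so
$$M^*(G)\le\int\mathbb E_s\big[w_s\mathbf 1_{s<\sigma}+w_*\mathbf 1_{s\ge\sigma}\big]\,dn.$$
We bound the integrand in three regions.

- *$z<2+\sigma$.* For $s\ge\sigma$, the unbiased terms of $w_*$ and $w_s$ both equal $\gamma z$. The biased term of $w_*$ is zero if $z>\sigma$. If $z\le\sigma$, it is at most $\delta z$, which is the biased term of $w_s$. So the integrand is at most $\overline w(z)$.
- *$z>2+\sigma$.* Here $w_*=\kappa$, and $w_s=1$ for $s<\sigma$. So the integrand is at most $\kappa$.
- *$z=2+\sigma$.* The integrand is affine in $a_*^u$. The first bound applies if $a_*^u=0$, and the second if $a_*^u=1$.

By Claim 2, the integrand is at most $U$. ∎

### A.5 Proof of Proposition 2: Sharpness

Regard a list as a signal $Y$ together with a public belief $\beta_0$. Multiplying the public odds by $\zeta$ multiplies each $z_i$ by $\zeta$ and leaves the $n_i$ unchanged. The total mass is continuous in $\zeta$. Call the resulting distribution $G_\zeta$.

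**Chilling.** Let $t$ attain the maximum in (2), and put $\alpha=\gamma(1+t)/(\delta(1-t))$. Take the list $(0,A)$, $(t,\alpha)$, $(2+t,1)$, with $A$ so large that $\beta_0<1/2$. Let $\gamma$ be close enough to $\overline\gamma$ that $\kappa-1\le\delta\alpha$.

At $F=1+t$, let both types act at $2+t$. Let the biased type act at $t$ just often enough to fail there with mass $\kappa-1$. Then $\Delta=0$, and so $M^*(G_1)\le\kappa+t\alpha$.

Now let $\zeta<1$ be close to $1$. If $F<1+\zeta t$, the biased type acts at $\zeta t$. Otherwise the unbiased type abstains at $\zeta(2+t)$. Hence
$$M^*(G_\zeta)\ge1+\zeta t\alpha+\min\{\delta\alpha(1-\zeta t),\ \gamma(\zeta(2+t)-1)\}.$$
Let $\zeta\uparrow1$ and then $\gamma\downarrow\overline\gamma$, so that $\kappa\to1$ and $\delta/\gamma\to L$. The ratio of the two bounds has the same limit as $1+\gamma(1+t)/(1+t\alpha)$, which is $C(L)$.

**Cover.** Take $(0,A)$, $(2,1)$, $(N,h)$, with $A$, $N$, and $h$ as in A.3. Add a signal value that occurs only for good projects, with enough mass that $\beta_0>1/2$. It causes neither failures nor mistakes. Lemma 4 gives $M^*(G_1)\le\kappa h+2\gamma$, and $M^*(G_\zeta)\ge\kappa(1+h)$ for $\zeta>1$. The ratio tends to $(1+L)/2$ as $\zeta\downarrow1$, $\gamma\to1$, and $h\to0$.

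**The verifiable signals.** In both constructions the public belief moves away from $1/2$ by some $\eta$ that vanishes as $\zeta\to1$. Let each signal induce two equally likely public beliefs:

| | $X$ | $X'$ |
|---|---|---|
| Chilling | $\beta_0,\ 1-\eta$ | $\beta_0-\eta,\ 1$ |
| Cover | $\eta,\ \beta_0$ | $0,\ \beta_0+\eta$ |

Then $X'$ is more spread out than $X$, and hence Blackwell more informative. At the public belief $1-\eta$, the free pass makes mistakes with probability at most $\eta$. At the public belief $\eta$, so does a cap high enough to deter action at every finite $z$. These realizations therefore do not affect the limiting ratios. ∎

## B Extensions: Proofs

**Proof of Proposition 4.** Lemma 1 holds with $\Delta$ replaced by
$$\Delta^o_G(a)=\mathbb E\big[(1-\mu)(\delta a^b+\gamma a^u)(\mathbf 1_{z<1}-L\,\mathbf 1_{z\ge1})\big].$$
If $F\ge2$, nobody acts at $z<1$, so a sustainable outcome has no failures. Because odds are bounded, nobody acts at all. A high cap sustains the same behavior under $G'$.

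If $F<2$, Steps 1 and 2 of A.2 apply with $\Delta^o$. In Step 3 we have $1\le F'\le F<2$. Under both $a$ and $a'$, the biased type therefore acts whenever $z\ge1$, and the unbiased type never acts when $z<1$. For such outcomes,
$$M-\lambda\Delta^o=(M-\lambda\Delta)+\lambda\delta(1+L)\,\mathbb E\big[(1-\mu)\mathbf 1_{\mu\ge1/2}\big].$$
Step 3 compares the first terms. The second term is nonnegative and, by (5), no larger under $G'$ than under $G$. This proves part 1.

For parts 2 and 3, use (7) with $g=1$. Under $G$, use the outcome in Lemma 4(a), with the biased type mixing so that $\Delta^o=0$. Mistakes are at most $(1+L)(\delta+h)+2\gamma+\epsilon$. Under $G'$ there are three cases.

- If $F=0$, mistakes are at least $\delta A$.
- If $F>1$, nobody acts at $z<1$. Sustainability then requires that nobody acts, and mistakes are at least $Nh$.
- If $0<F\le1$, both types act at the two upper signals. Then $\Delta^o\ge0$ requires failures of mass at least $(1+L)(1-\epsilon+h)$.

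For large $A$ and $N$, the last bound is the smallest. As $\epsilon\to0$, it exceeds the bound under $G$ by $\gamma(L-1)$. The ratio of the two tends to $(1+L)/2$ as $\gamma\to1$ and $h\to0$. ∎

**Proof of Proposition 5.** For $L>1$, use Proposition 1, part 2. For $L\le1$ we have $\kappa<1+\gamma$, so we can pick $z_1\in(1,2)$ with $\gamma z_1+\delta>\kappa$. Put $\alpha=(\kappa-1)/\delta$.

Let $X$ take two values. At $x_2$, the project is surely bad and has large mass $A$. At $x_1$, let
$$G:\ \Big(\frac\epsilon\alpha,\alpha\Big),\ (z_1,1),\qquad\quad G':\ (0,\alpha+\epsilon),\ \Big(\frac{z_1+\epsilon}{1-\epsilon},1-\epsilon\Big).$$
For small $\epsilon$, $G'$ is more spread out than $G$, and its odds are below $2$.

Under $G$, set $\overline F=1$. At $x_2$, nobody acts. At $x_1$, the responses to $F=0$ give $\Delta=\delta(\alpha+1)-\gamma L=0$, so acquittal is an equilibrium. Mistakes are at most $\kappa+\epsilon$.

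Under $G'$, a cap below $1$ causes mistakes of mass $\delta A$ at $x_2$. So suppose that the cap is at least $1$. At $x_1$, any $F<1$ gives $\Delta\ge\delta(\alpha+1)-\gamma L(1-\epsilon)>0$, and the court would then impose the cap. Hence $F\ge1$, and the unbiased type abstains. Mistakes are at least $\gamma(z_1+\epsilon)+\delta(1-\epsilon)$, which exceeds $\kappa+\epsilon$ for small $\epsilon$. ∎
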